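# Sharp Rates for DDPM-based Sampling from Tilted Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model is trained on $N$ samples from an unknown law on $\mathbb R^d$, reweighed to target an exponential tilt of that law. Mandal et al. bounded the total variation error, beyond the training loss, by a term of order $N^{-1/d}$ whose constant is exponential in the tilt. We show that for a uniformly Lipschitz score error the correct order is $(V/N)^{2/d}$, where $\log V$ is a Rényi divergence between the tilted and the original law. This requires $d\ge3$ and mild moment conditions, and we determine the exponent when they fail. The weights may have infinite variance, and $V$ is polynomial in the tilt for regular bounded data. We then remove the assumption that the training loss is small. For $d\ge5$, under moment conditions and with a Lipschitz true score, minimizing the weighted denoising objective over Lipschitz fields gives error $(V/N)^{2/(d+4)}$ without early stopping. This rate, and its analogue for heavy-tailed weights, is minimax jointly in $N$ and $V$.

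## 1. INTRODUCTION

In stress testing, option pricing and climate modelling, data come from one law $\mu$, while scenarios are needed from a tilt $\mu_\theta(dx)\propto e^{\theta^Tg(x)}\mu(dx)$. Mandal et al. [1] analyze a two-step method for this task.

1. Give each of the $N$ observations $X_i$ a weight proportional to $e^{\theta^Tg(X_i)}$.
2. Train a score on the weighted observations and run the reverse diffusion.

Their main result [1, Theorem 4] assumes that the score error is Lipschitz and that it is small on the noised weighted sample. The additional total variation (TV) error is then of order $\sqrt\delta$, where $\delta$ bounds the expected squared Wasserstein distance from the weighted sample to $\mu_\theta$. At best this is $N^{-1/d}$, with a constant exponential in $\theta$. They ask for lower bounds and for polynomial dependence on $\theta$. This leads to two questions.

1. What is the true error under a small training loss, as a function of $N$ and $\theta$?
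2. What error does training itself achieve, and can any method do better?

Work related to the first question concerns the weighted sample. Chatterjee and Diaconis [2] identify the exponential of the relative entropy as the sample size needed for importance sampling. Iyer et al. [3] obtain sample sizes polynomial in the tilt, in the Kolmogorov distance, for bounded laws with regular tails. Coste and Goldman [4] prove that the expected $p$-Wasserstein cost has exact order $N^{-p/d}$ for $d\ge3$ and regular densities bounded above and below on a cube. They leave unbounded weights open. Their lower bound shows that no sharper Wasserstein estimate can improve the exponent in [1]. The passage from transport to TV has to change.

The second question has been studied without a tilt. Diffusion estimators attain the classical density estimation rates up to logarithms [5, 6, 7], and without logarithms for densities bounded below on a cube [8]. These results use kernel estimators or networks of a size tuned to the sample. Wibisono, Wu and Yang [9] find the rate for estimating a Lipschitz score. To our knowledge, no minimax TV rate for a diffusion trained on reweighed samples was known.

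Theorems 2 and 3 answer the first question. The main new step replaces $\sqrt\delta$ by $\delta$: a mismatch of length $u$ between target and sample matters only for a diffusion time of order $u^2$. Theorems 4 and 5 answer the second question in high dimension. Section 2 treats the reweighed sample, Section 3 the diffusion, and Section 4 the dependence on $\theta$. All proofs are in Appendix A.

## 2. ON THE COVERAGE OF THE TILT BY REWEIGHED SAMPLES

We first define an effective sample size and then state the transport estimate that the diffusion step needs.

### 2.1. THE PLUG-IN ESTIMATOR AND ITS EFFECTIVE SAMPLE SIZE

Let $g$ be measurable, $w=e^{\theta^Tg}$ and $M(\theta)=\mathbb E_\mu w<\infty$. Put $\rho=w/M(\theta)$ and $\mu_\theta=\rho\mu$. For i.i.d. $X_1,\dots,X_N\sim\mu$, let
$$
\tilde\mu=\frac1N\sum_{i=1}^N\rho(X_i)\delta_{X_i},\qquad S=\tilde\mu(\mathbb R^d),\qquad \mu_{N,\theta}=\tilde\mu/S .
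$$
The plug-in estimator $\mu_{N,\theta}$ can be computed without knowing $M(\theta)$, and $\mathbb ES=1$. For $\alpha>1$, set $\alpha'=\alpha/(\alpha-1)$ and
$$
V_\alpha=\left(\frac{M(\alpha\theta)}{M(\theta)^\alpha}\right)^{1/(\alpha-1)}=\left(\mathbb E_{\mu_\theta}\rho^{\alpha-1}\right)^{1/(\alpha-1)}\ge1 .
$$
Thus $\log V_\alpha$ is the Rényi divergence of order $\alpha$, and $N/V_\alpha$ will be the effective sample size. The constant used in [1] is $C_w=M(2\theta)M(-2\theta)$, and Jensen's inequality gives $V_2\le C_w$. We write $M_q(\nu)=\int\|x\|^q\,d\nu$.

**Assumption 1.** For some $\alpha>1$ and $q,R>0$, we have $V_\alpha<\infty$ and $M_q(\mu_\theta)\le R^q$.

Under this assumption, define
$$
n=\frac N{V_\alpha},\qquad r=Rn^{-1/d},\qquad \frac1a=\frac1q+\frac{\alpha'}d. \tag{1}
$$

### 2.2. ONE-SIDED TRANSPORT TO THE PLUG-IN ESTIMATOR

The training loss is nonnegative, so a sample point may receive a constant multiple of its own weight at little cost. We therefore relax the second marginal of the coupling.

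**Theorem 1.** *Under Assumption 1, there is a random probability measure $\pi$ on $\mathbb R^d\times\mathbb R^d$, with first marginal $\mu_\theta$ and second marginal at most $(2S+1)\mu_{N,\theta}$, such that for all $u>0$,*
$$
\mathbb E\,\pi(\|x-y\|>u)\le C_d\left[(r/u)^a+n^{-1/\alpha'}\right].
$$

The proof uses dyadic matching, as in [10, 11], and truncation of the weights, as in [2]. Because of the relaxation, only shortages of sample mass are charged. No negative moment of $S$ is needed, which is how $M(-2\theta)$ disappears.

## 3. ON THE SHARP ACCURACY OF DIFFUSION

### 3.1. THE DIFFUSION MECHANISM

After rescaling time and space, the forward process is $dx_t=-x_t\,dt+\sqrt2\,dW_t$. Given $x_0$,
$$
x_t\overset{d}=e^{-t}x_0+\varsigma_tZ,\qquad \varsigma_t^2=1-e^{-2t},\qquad Z\sim\gamma:=\mathcal N(0,I).
$$
Let $p_t$ be its law, or its density, when $x_0\sim\mu_\theta$, and let $s^*_t=\nabla\log p_t$. Given a measurable score estimate $s$, which may depend on the data, the sampler is
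$$
dY_\tau=\big(Y_\tau+2s_{T-\tau}(Y_\tau)\big)\,d\tau+\sqrt2\,dW_\tau,\qquad Y_0\sim\gamma. \tag{2}
$$
The reversal $x_{T-\tau}$ solves the same equation with $s=s^*$ and initial law $p_T$ [12]. Let $\widehat P$ be the law of $Y_T$ given the data. If a path explodes or has no limit at $T$, its output is an arbitrary fixed point. As in [1], we do not consider discretization error.

Write $f_t=s_t-s_t^*$. The loss on a law $\nu$ is
$$
\ell(\nu)=\int_0^T\mathbb E_{x_0\sim\nu}\|f_t(x_t)\|^2\,dt ,
$$
which is $T$ times the loss in [1].

### 3.2. A QUADRATIC BOUND UNDER PERTURBED INPUT

**Assumption 2.** Each $f_t$ is $L_t$-Lipschitz, where $L_t$ is deterministic and $I_T:=\int_0^TL_t^2e^{-2t}dt<\infty$.

This is Assumption 1 of [1]. Define $\Lambda(0)=0$ and
$$
\Lambda(u)^2=u^2\int_0^TL_t^2e^{-2t}e^{-t/u^2}\,dt .
$$
We fix $\beta\in[1,2]$ and $L>0$ such that
$$
\Lambda(u)\le Lu^\beta\quad\text{for all }u>0. \tag{3}
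$$
One can always take $\beta=1$ and $L=\sqrt{I_T}$. **If $L_t\le L$ for all $t$, then (3) holds with $\beta=2$.** It is enough that $L_t\le L_0$ on some interval $[0,t_0]$, in which case we can take $\beta=2$ and $L^2=L_0^2+I_T/t_0$.

**Proposition 1.** *Let Assumption 2 hold and let $\nu$ be a probability measure with $\ell(\nu)<\infty$. If $\pi$ has first marginal $\mu_\theta$ and second marginal at most $K\nu$, then, with a universal constant $C$,*
$$
\mathrm{TV}(\widehat P,\mu_\theta)\le \mathrm{TV}(p_T,\gamma)+C\sqrt{K\ell(\nu)}+C\int\min\{1,\Lambda(\|x-y\|)\}\,d\pi .
$$
*In particular, if $L_t\le L$, then*
$$
\mathrm{TV}(\widehat P,\mu_\theta)\le \mathrm{TV}(p_T,\gamma)+C\sqrt{\ell(\nu)}+CL\,\mathcal W_2^2(\mu_\theta,\nu).
$$

Here $\mathcal W_2$ is the quadratic Wasserstein distance. The corresponding consequence of [1, Proposition 3] has $\mathcal W_2$ to the first power.

### 3.3. ACCURACY UNDER A SMALL TRAINING LOSS

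**Assumption 3.** $\mathbb E\,\ell(\mu_{N,\theta})\le\varepsilon^2$.

This is Assumption 2 of [1]. We can now state our main result.

**Theorem 2.** *Let Assumptions 1–3 hold, with the notation (1) and (3). If $a\ne\beta$, then*
$$
\mathbb E\,\mathrm{TV}(\widehat P,\mu_\theta)\le\mathrm{TV}(p_T,\gamma)+C\left[\varepsilon+(Lr^\beta)^{\min\{1,a/\beta\}}+n^{-1/\alpha'}\right],
$$
*where $C$ depends only on $d,a,\beta$. If $a=\beta$, the middle term is multiplied by $\log(e+1/(Lr^\beta))$. In particular, if $L_t\le L$ and $a>2$, then*
$$
\mathbb E\,\mathrm{TV}(\widehat P,\mu_\theta)\le\mathrm{TV}(p_T,\gamma)+C\varepsilon+C(1+LR^2)\left(\frac{V_\alpha}N\right)^{2/d}. \tag{4}
$$

The term $\mathrm{TV}(p_T,\gamma)$ vanishes as $T\to\infty$. Since $a/d<1/\alpha'$, the rate is $n^{-\min\{a,\beta\}/d}$. No regularity of $\mu$, $g$ or the true score is assumed.

To compare with [1, Theorem 4], consider its quadratic case. It assumes
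$$
M_{q_0}(\mu_{2\theta})^{2/q_0}C_wN^{-2/d}\le\delta\qquad\text{with}\qquad \frac1{q_0}+\frac1d<\frac12 .
$$
By Cauchy–Schwarz, Assumption 1 then holds with $\alpha=2$, $q=q_0/2$ and $R=(V_2M_{q_0}(\mu_{2\theta}))^{1/q_0}$. These values give $a>1$ and $r^2\le\delta$. The choice $\beta=1$ therefore recovers the order $\sqrt\delta$, up to the term $(V_2/N)^{1/2}$, which is of lower order in $N$. If $L_t$ is bounded near zero, we obtain $\delta^{\min\{1,a/2\}}$, always a strictly higher power. In the bounded case of [1], every $\alpha$ and $q$ is allowed, so (4) applies for bounded $L_t$ and all $d\ge3$.

None of these exponents can be improved, even by allowing a larger constant in front of $\varepsilon$.

**Theorem 3.** *Fix $d\ge1$, $\alpha>1$, $q>0$, $\beta\in[1,2]$ and $K\ge1$. There are $c,C>0$, with $C$ independent of $K$, such that the following holds for all $N\ge V\ge1$. There exist $(\mu,g,\theta)$ with $V_\alpha\le CV$ and $M_q(\mu_\theta)\le C$, and a data-dependent score satisfying Assumption 2 and (3) with $L=1$, for which, for all large $T$,*
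$$
\mathbb E\,\mathrm{TV}(\widehat P,\mu_\theta)\ge K\sqrt{\mathbb E\,\ell(\mu_{N,\theta})}+c\,(V/N)^{\beta/d}.
$$
*Here $\mu_\theta$ can be taken to be $\gamma$. For another such instance, the inequality holds with last term $c\,(V/N)^{a/d}/\log(eN/V)$.*

The case $\beta=1$ shows that some control of $L_t$ near zero is necessary to improve the exponent $1/d$.

### 3.4. THE TRAINED SAMPLER AND ITS MINIMAXITY

Assumption 3 involves the unknown score, so it cannot be checked from the data. We now replace it by a condition on the objective that is actually minimized. Up to a term free of $s$, the weighted denoising objective [13, 14] is
$$
J(s)=\int_0^TJ_t(s)\,dt,\qquad J_t(s)=\mathbb E\left[\|s_t(x_t)\|^2+\frac{2}{\varsigma_t}s_t(x_t)^TZ\right].
$$
Here $x_t=e^{-t}x_0+\varsigma_tZ$, and the expectation is over $x_0\sim\mu_{N,\theta}$ and $Z$. Let $\mathcal S_L$ be the set of measurable fields such that every $s_t$ is $L$-Lipschitz and $\|s_t(0)\|\le L$. Fix
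$$
1<\alpha\le2,\qquad d>2\alpha',\qquad q>2\alpha+d(\alpha-1),\qquad L,R\ge1. \tag{5}
$$
Let $\mathcal C(V)$ be the class of triples $(\mu,g,\theta)$ with
$$
V_\alpha\le V,\qquad M_q(\mu_\theta)\le R^q,\qquad M_q(\mu_{\alpha\theta})\le R^q,\qquad s^*\in\mathcal S_L .
$$
A Lipschitz true score is also required in [1], through its use of [15].

**Theorem 4.** *Assume (5). Let $N\ge V$, $(\mu,g,\theta)\in\mathcal C(V)$ and $T=1+\log(N/V)$. If $s\in\mathcal S_L$ satisfies $J(s)\le\inf_{\mathcal S_L}J+\varepsilon^2$, then*
$$
\mathbb E\,\mathrm{TV}(\widehat P,\mu_\theta)\le C\left[\varepsilon+\left(\frac VN\right)^{2/(d+2\alpha')}\right].
$$
*The constant depends only on $d,\alpha,q,L,R$, and grows polynomially in $L$ and $R$.*

Now $\varepsilon$ is only an optimization tolerance. The exponent exceeds $1/d$ throughout (5), and equals $2/(d+4)$ when $\alpha=2$. There is no early stopping, bandwidth or clipping of weights.

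For the lower bound, a *procedure* is any measurable map from the observations to a law $\widehat P$.

**Theorem 5.** *Assume (5), $L\ge2$, $R\ge R_0(d,q)$ for a suitable $R_0$, and $N\ge V\ge2$. There is $c=c(d,\alpha)>0$ with the following properties.*

1. *Every procedure based on the weighted sample $(X_i,w(X_i))_{i\le N}$ satisfies*
$$
\sup_{\mathcal C(V)}\mathbb E\,\mathrm{TV}(\widehat P,\mu_\theta)\ge c\,(V/N)^{2/(d+2\alpha')}.
$$
2. *For $\alpha=2$, the same bound holds with $g$ and $\theta$ fixed and known. One may take $\theta=\log V$ and any measurable $g:\mathbb R^d\to[0,1]$ equal to $1$ on $(0,1)^d$ and to $0$ on $(-1,0)^d$.*

This does not conflict with the faster rate in (4). It shows that the $\varepsilon$ of Assumption 3 cannot be uniformly smaller than the minimax rate.

## 4. EXAMPLES

**Bounded data.** Let $d\ge3$, let $\mu$ be supported in $\{\|x\|\le R\}$, and let $g$ be bounded. Suppose that for $\|\theta\|\ge1$,
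$$
\mu\big(\theta^Tg\ge\operatorname{ess\,sup}\theta^Tg-1\big)\ge c_1\|\theta\|^{-k}.
$$
This holds with $k=d$ if $g$ is Lipschitz and the support of $\mu$ is a convex body on which its density is bounded below. Then $\rho$, and hence every $V_\alpha$, is at most $e\|\theta\|^k/c_1$. The last term of (4) is at most $\epsilon$ once
$$
N\ge C\|\theta\|^k\big((1+LR^2)/\epsilon\big)^{d/2}.
$$
This is the polynomial dependence asked for in [1, Section 5(e)]. By contrast, $C_w$ grows exponentially along every ray on which $\theta^Tg$ is not almost surely constant. Some condition of this kind is needed, since Theorem 5(2) gives a bounded $g$ for which the worst-case sample size is proportional to $e^\theta$.

**Gaussian data.** If $\mu=\gamma$ and $g(x)=x$, then $C_w=e^{4\|\theta\|^2}$, and the bound in [1] is small only when $N\gg e^{2d\|\theta\|^2}$. Here $V_\alpha=e^{\alpha\|\theta\|^2/2}$. For fixed $L$ and accuracy, Theorem 2 needs $e^{\alpha\|\theta\|^2/2}$ samples up to polynomial factors, for any $\alpha>1$. This approaches the threshold $e^{\|\theta\|^2/2}$ of [2].

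**Weights of infinite variance.** Let $\mu$ have independent standard exponential coordinates, let $g$ be the first coordinate, and let $1/2\le\theta<1$. Then $M(2\theta)=\infty$, so the bounds of [1] do not apply. Assumption 1 holds for every $q$ and every $\alpha\in(1,1/\theta)$. Hence (4) gives the full rate $N^{-2/d}$ whenever $\theta<1-2/d$.

## 5. CONCLUSION AND FUTURE WORK

We have determined the error exponents of diffusion sampling from reweighed data under a small training loss, and shown that weighted score matching over Lipschitz fields is minimax under (5). The following points are not settled here.

(a) When $a\le\beta$, Theorems 2 and 3 differ by a logarithm.

(b) Theorem 4 does not cover $d\le2\alpha'$. For $\alpha<2$, our lower bound does not apply to procedures that also evaluate $g$ away from the sample.

(c) The results are statistical. They do not bound the cost of minimizing $J$ or of discretizing (2), and the constants depend on $d$.

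## APPENDIX A. PROOFS

Constants $c,C>0$ may change from line to line. We write $\nu(\varphi)=\int\varphi\,d\nu$.

### A.1. ONE-SIDED TRANSPORT: PROOF OF THEOREM 1

*Construction.* For $k\ge0$, let $\mathcal D_k$ be the nested dyadic partitions of $\mathbb R^d$ into cubes of side $2^kr/\sqrt d$. Start with $\nu_0=\mu_\theta$ and $\xi_0=2\tilde\mu$. At step $k$, for each $Q\in\mathcal D_k$, add to $\pi$ the measure
$$
\frac{\nu_k|_Q\otimes\xi_k|_Q}{\max\{\nu_k(Q),\xi_k(Q)\}},
$$
with $0/0=0$. Subtract its two marginals from $\nu_k$ and $\xi_k$ to obtain $\nu_{k+1}$ and $\xi_{k+1}$. Finally, add $\nu_\infty\otimes\mu_{N,\theta}$, where $\nu_\infty$ is the decreasing limit of $\nu_k$. The first marginal of $\pi$ is $\mu_\theta$, and the second is at most $2\tilde\mu+\mu_{N,\theta}=(2S+1)\mu_{N,\theta}$.

In each $Q\in\mathcal D_k$, steps $0,\dots,k$ remove equal masses from the two measures and exhaust one of them. Hence $\nu_{k+1}(Q)=(\mu_\theta(Q)-2\tilde\mu(Q))_+$. Pairs matched in these steps are at distance at most $2^kr$.

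The claim is trivial for $u<r$. Otherwise, choose $k$ with $2^kr\le u<2^{k+1}r$. Then
$$
\pi(\|x-y\|>u)\le\sum_{Q\in\mathcal D_k}\big(\mu_\theta(Q)-2\tilde\mu(Q)\big)_+ . \tag{6}
$$

*Expected shortage.* For $m>0$, put
$$
\lambda=V_\alpha m^{-1/(\alpha-1)},\qquad B=Rm^{-1/q},\qquad G=\{\rho\le\lambda,\ \|x\|\le B\}.
$$
Markov's inequality gives $\mu_\theta(G^c)\le2m$. Suppose $v=\mu_\theta(Q\cap G)>0$. Then $U=\tilde\mu(Q\cap G)$ has mean $v$ and variance at most $\lambda v/N$. Since $(v-2U)_+\le(v-U)^2/v$, we get $\mathbb E(v-2U)_+\le\lambda/N$.

At most $C_d(1+(B/u)^d)$ cubes of $\mathcal D_k$ meet $G$. The expectation of (6) is therefore at most
$$
2m+C_d\big(1+(B/u)^d\big)\frac\lambda N=2m+C_d\,m\left[\frac{m^{-\alpha'}}n+\Big(\frac ru\Big)^dm^{-d/a}\right].
$$
For $m=\max\{n^{-1/\alpha'},(r/u)^a\}$, both terms in the bracket are at most one. ∎

### A.2. THE QUADRATIC PERTURBATION BOUND: PROOF OF PROPOSITION 1

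Assumption 2 and $\ell(\nu)<\infty$ imply $\int_0^T\|f_t(0)\|^2dt<\infty$. Also, $s^*$ is smooth for $t>0$. Thus (2) has a pathwise unique strong solution on $[0,T)$ up to explosion.

The first lemma is a stopped form of the Girsanov argument of [15]. Bounds of this type go back to [16].

**Lemma 1.** *Start (2) from $p_T$, and let $\hat p_{t_0}$ be its law at time $T-t_0$, where $0\le t_0\le T$. With $x_0\sim\mu_\theta$ and a universal $C$,*
$$
\mathrm{TV}(\hat p_{t_0},p_{t_0})\le C\,\mathbb E\min\Big\{1,\Big(\int_{t_0}^T\|f_t(x_t)\|^2dt\Big)^{1/2}\Big\}.
$$

*Proof.* Under $P$, let $Y$ be the true reversed process, driven by $W$. Put $A_\tau=\int_0^\tau\|f_{T-v}(Y_v)\|^2dv$ and $A=A_{T-t_0}$. Let $\zeta$ be the first time $A_\tau$ reaches $1$, capped at $T-t_0$. Define
$$
\mathcal M=\sqrt2\int_0^\zeta f_{T-\tau}(Y_\tau)^TdW_\tau,\qquad dQ=e^{\mathcal M-A_\zeta}\,dP .
$$
Since $A_\zeta=\min\{1,A\}$, Novikov's condition holds. By the Burkholder–Davis–Gundy inequality,
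$$
\mathrm{TV}(P,Q)=\mathbb E_P(1-e^{\mathcal M-A_\zeta})_+\le\mathbb E_P|\mathcal M|+\mathbb E_PA_\zeta\le C\,\mathbb E_P\sqrt{A_\zeta}.
$$
Under $Q$, the process $Y$ has initial law $p_T$ and solves the equation in (2) up to $\zeta$. By pathwise uniqueness it agrees with the sampler on $\{A<1\}$. So, for every Borel set $E$,
$$
\hat p_{t_0}(E)\ge Q(Y_{T-t_0}\in E,\ A<1)\ge p_{t_0}(E)-P(A\ge1)-\mathrm{TV}(P,Q).
$$
Finally, $P(A\ge1)\le\mathbb E_P\sqrt{A_\zeta}$. ∎

**Lemma 2.** *Let $F:\mathbb R^d\to\mathbb R^d$ be $D$-Lipschitz, $\sigma>0$ and $u=\|x-y\|>0$. Then*
$$
\mathbb E\|F(x+\sigma Z)\|^2\le7\,\mathbb E\|F(y+\sigma Z)\|^2+4D^2u^2e^{-\sigma^2/(2u^2)}.
$$

*Proof.* We always have
$$
\|F(x+\sigma Z)\|^2\le2\|F(y+\sigma Z)\|^2+2D^2u^2. \tag{7}
$$
This settles the case $\sigma\le u$, because $4e^{-1/2}>2$.

Let $\sigma>u$ and $G=\{Z^T(x-y)\le\sigma\}$. At the point $x+\sigma Z$, the ratio of the densities of $\mathcal N(x,\sigma^2I)$ and $\mathcal N(y,\sigma^2I)$ is
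$$
\exp\Big(\frac{u^2}{2\sigma^2}+\frac{Z^T(x-y)}\sigma\Big),
$$
which is at most $e^{3/2}$ on $G$. Hence $\mathbb E[\|F(x+\sigma Z)\|^2\mathbf 1_G]\le e^{3/2}\,\mathbb E\|F(y+\sigma Z)\|^2$. On $G^c$, use (7) and $\mathbb P(G^c)\le e^{-\sigma^2/(2u^2)}$. Since $e^{3/2}+2<7$, the lemma follows. ∎

*Proof of Proposition 1.* Let $H(x)=\int_0^T\mathbb E[\|f_t(x_t)\|^2\mid x_0=x]\,dt$, so that $\ell(\nu)=\nu(H)$. Apply Lemma 2 to $F=f_t(e^{-t}\,\cdot)$, with $D=L_te^{-t}$ and $\sigma^2=e^{2t}-1\ge2t$. Integrating over $t$ gives
$$
H(x)\le7H(y)+4\Lambda(\|x-y\|)^2 .
$$
By Lemma 1 and Jensen's inequality conditional on $x_0$,
$$
\mathrm{TV}(\hat p_0,\mu_\theta)\le C\int\min\{1,\sqrt{H(x)}\}\,d\pi\le C\int\sqrt{H(y)}\,d\pi+C\int\min\{1,\Lambda(\|x-y\|)\}\,d\pi .
$$
The first integral on the right is at most $\sqrt{K\ell(\nu)}$. Data processing gives $\mathrm{TV}(\widehat P,\hat p_0)\le\mathrm{TV}(\gamma,p_T)$. For the last assertion, take $K=1$ and optimize over couplings. ∎

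### A.3. ACCURACY OF TILTED SAMPLES: PROOF OF THEOREM 2

Condition on the data, and apply Proposition 1 with $\nu=\mu_{N,\theta}$, $K=2S+1$ and the measure $\pi$ of Theorem 1. By Cauchy–Schwarz,
$$
\mathbb E\sqrt{(2S+1)\,\ell(\mu_{N,\theta})}\le\sqrt3\,\varepsilon .
$$
Put $\Delta=Lr^\beta$. By (3) and Theorem 1, the expected transport term is at most
$$
\int_0^1\mathbb E\,\pi\big(\|x-y\|>(z/L)^{1/\beta}\big)\,dz\le Cn^{-1/\alpha'}+C\int_0^1\min\{1,(\Delta/z)^{a/\beta}\}\,dz .
$$
The last integral is at most $C\Delta$ if $a>\beta$, at most $C\Delta^{a/\beta}$ if $a<\beta$, and at most $C\Delta\log(e+1/\Delta)$ if $a=\beta$.

For (4), take $\beta=2$. The bound is trivial when $n<1$. When $n\ge1$, use $1/\alpha'>a/d>2/d$. ∎

### A.4. SHARPNESS OF THE EXPONENTS: PROOF OF THEOREM 3

We place a score error in cubes that contain no observation. In this proof $n=N/V$.

*The instance.* For $B\ge1$, let $m=B^{-q}$, $U=(B,2B)^d$ and
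$$
\nu=(1-m)\,\mathcal N(0,I)+m\,\mathcal N(0,B^2I).
$$
Then $M_q(\nu)\le C$ and $\nu(U)\le\min\{Cm,1/2\}$. Take $g=\mathbf 1_U$, $e^\theta=Vm^{-1/(\alpha-1)}$ and $\mu\propto e^{-\theta g}\nu$. The normalizing constant lies in $[1/2,1]$. Hence $\mu_\theta=\nu$, $\rho\le e^{\theta g}$, and for some $C_1\ge1$,
$$
V_\alpha^{\alpha-1}\le1+CV^{\alpha-1},\qquad N\mu(U)\le C_1nm^{\alpha'}.
$$
Split $U$ into $k^d$ cubes of side $b=B/k$, where $k=\lceil(4C_1nm^{\alpha'})^{1/d}\rceil$. By Markov's inequality, the event $\Omega$ that at least half of the cubes contain no observation has probability at least $1/2$.

We use two choices of $B$, and in both $b\le1$.

* If $B=1$, then $\nu=\gamma$ and $b\asymp n^{-1/d}$.
* If $m=n^{-a/d}$, then $nm^{\alpha'}=B^d$ and $b\asymp1$.

*The score.* Fix a nonzero smooth $\chi$ supported in $\{\|y\|\le1/4\}$, with $|\chi|$, $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$ at most $1/2$. Summing over the centres $z_j$ of the empty cubes, put
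$$
\varphi(y)=\sum_j\chi\big((y-z_j)/b\big),\qquad F=b^\beta\nabla\varphi,\qquad h=\kappa b^2,
$$
where $\kappa\in(0,1]$ is chosen below. Let $f_t(x)=e^tF(e^tx)$ when $e^{2t}-1\le h$, and $f_t=0$ otherwise. Then $\|F\|\le b^{\beta-1}$, and we may take $L_t=b^{\beta-2}\mathbf 1_{\{t\le b^2\}}$. This gives
$$
\Lambda(u)\le b^{\beta-2}u\min\{u,b\}\le u^\beta .
$$

Let $T\ge1$, and change variables to $y=e^tx$ and $v=e^{2t}-1$. The forward process becomes a standard Brownian motion $y_v$ started from $\nu$, with law $\nu_v$. For $v\le h$, the sampler has unit noise and reverse drift $\nabla\log\nu_v+F$. Moreover,
$$
\int_0^T\|f_t(x_t)\|^2dt=\frac12\int_0^h\|F(y_v)\|^2dv .
$$
Every observation is at distance at least $b/4$ from the support of $F$. Therefore
$$
\ell(\mu_{N,\theta})\le hb^{2\beta-2}\,\mathbb P(\sqrt h\|Z\|\ge b/4)\le Cb^{2\beta}e^{-1/(64\kappa)}. \tag{8}
$$

*The error.* First start the sampler from $p_T$, and let $\hat\nu_v$ be its law in the new variables. Then $\hat\nu_h=\nu_h$.

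Gaussian tails decay faster than any power of $B$. So on $U$, for $v\le1$, we have $\nu_v\ge cmB^{-d}$ and $\|\nabla\nu_v\|\le CmB^{-d}$. For the same reason, the forward path visits $U$ during $v\in[0,1]$ with probability at most $Cm$. Lemma 1 now gives
$$
\mathrm{TV}(\hat\nu_v,\nu_v)\le Cmb^{\beta-1}\sqrt h=Cmb^\beta\sqrt\kappa\qquad(0\le v\le h).
$$
The function $G_v=\frac12\Delta\varphi+(\nabla\log\nu_v+F)^T\nabla\varphi$ is bounded by $Cb^{-2}$. On $\Omega$ we also have $\nu_v(F^T\nabla\varphi)\ge cmb^{\beta-2}$. Itô's formula for the two reverse processes yields, on $\Omega$,
$$
\hat\nu_0(\varphi)-\nu(\varphi)=\int_0^h\big[\nu_v(F^T\nabla\varphi)+(\hat\nu_v-\nu_v)(G_v)\big]dv\ge\kappa mb^\beta(c-C\sqrt\kappa).
$$
Thus $\mathbb E\,\mathrm{TV}(\hat\nu_0,\nu)\ge c_2\kappa mb^\beta$ for all sufficiently small $\kappa$.

Take $\kappa=c_3/\log(eK/m)$ with $c_3$ small. By (8), $K\sqrt{\mathbb E\,\ell(\mu_{N,\theta})}$ is at most a third of this lower bound. For large $T$, so is the cost $\mathrm{TV}(p_T,\gamma)$ of starting from $\gamma$. The remaining third has order $n^{-\beta/d}$ for the first choice of $B$, and $n^{-a/d}/\log(en)$ for the second. ∎

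### A.5. ACCURACY OF THE TRAINED SAMPLER: PROOF OF THEOREM 4

At very small times the minimizer need not be close to $s^*$. The next lemma shows that a time window of length $h$ costs only $O(h)$, where Girsanov's theorem would give $O(\sqrt h)$. A similar divergence estimate is used for the probability flow ODE in [17].

**Lemma 3.** *Let $s,s^*\in\mathcal S_L$ and $M_2(\mu_\theta)\le R^2$, with $L,R\ge1$. Run the last $h$ units of time of (2) from $p_h$, and call the output law $\bar P$. Then $\mathrm{TV}(\bar P,\mu_\theta)\le C_dL^2R^2h$.*

*Proof.* First suppose that $s$ is smooth, with bounded spatial derivatives of every positive order. Take $\varphi\in C_c^\infty$ with $|\varphi|\le1$. Let $U_t(x)$ be the expected value of $\varphi$ at the output when the sampler is at $x$ with time $t$ remaining. Then $|U_t|\le1$, its first two spatial derivatives are bounded, and
$$
\partial_tU_t=\Delta U_t+(x+2s_t)^T\nabla U_t .
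$$
Apply Itô's formula along the true reversed process and integrate by parts:
$$
\mu_\theta(\varphi)-\bar P(\varphi)=-2\int_0^h\!\!\int f_t^T\nabla U_t\;p_t\,dx\,dt=2\int_0^h\!\!\int U_t\,\big(\operatorname{div}f_t+f_t^Ts^*_t\big)\,p_t\,dx\,dt .
$$
Since $|\operatorname{div}f_t+f_t^Ts_t^*|\le C_dL^2(1+\|x\|)^2$, the right side is at most $C_dL^2R^2h$ in absolute value.

For general $s$, mollify in time and space to obtain fields $s^k\in\mathcal S_{2L}$ of the above kind. Because they are uniformly Lipschitz, $\int_0^h\sup_{\|x\|\le B}\|s^k_t-s_t\|\,dt\to0$ for every $B$. By Grönwall's inequality, the solutions driven by the same noise converge almost surely. The bound therefore passes to the limit for each $\varphi$. Taking the supremum over $\varphi$ proves the lemma. ∎

Let $\phi_t$ be the density of $\mathcal N(0,\varsigma_t^2I)$, and define
$$
\tilde p_t(x)=\frac1N\sum_{i=1}^N\rho(X_i)\phi_t(x-e^{-t}X_i),\qquad D_t=\int(1+\|x\|)^2\,|\tilde p_t-p_t|\,dx .
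$$

**Lemma 4.** *Under the hypotheses of Theorem 4, with $n=N/V$, we have $\mathbb ED_t\le CR^{q/\alpha}(n\varsigma_t^d)^{-1/\alpha'}$.*

*Proof.* The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum_i\xi_i|^\alpha\le2\sum_i\mathbb E|\xi_i|^\alpha$ for independent centred $\xi_i$ and $1\le\alpha\le2$.

Let $p_t^{(\alpha)}$ be the forward density started from $\mu_{\alpha\theta}$. We have $\mathbb E\tilde p_t=p_t$, $\phi_t^\alpha\le\varsigma_t^{-d(\alpha-1)}\phi_t$ and $\rho^\alpha\mu=V_\alpha^{\alpha-1}\mu_{\alpha\theta}$. Hence
$$
\mathbb E|\tilde p_t(x)-p_t(x)|\le C(n\varsigma_t^d)^{-1/\alpha'}\,p_t^{(\alpha)}(x)^{1/\alpha}.
$$
By Hölder's inequality,
$$
\int(1+\|x\|)^2\big(p_t^{(\alpha)}\big)^{1/\alpha}\le\Big(\int(1+\|x\|)^qp_t^{(\alpha)}\Big)^{1/\alpha}\Big(\int(1+\|x\|)^{-(q/\alpha-2)\alpha'}\Big)^{1/\alpha'} .
$$
The first factor is at most $CR^{q/\alpha}$. The second is finite because $q>2\alpha+d(\alpha-1)$. ∎

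*Proof of Theorem 4.* Let $h=n^{-2/(d+2\alpha')}\le1$ and $\Psi[s_t]=\|s_t\|^2+2\operatorname{div}s_t$. For fields in $\mathcal S_L$, we have $|\Psi[s_t]|\le CL^2(1+\|x\|)^2$. Integration by parts gives the score matching identities
$$
S\,J_t(s)=\int\Psi[s_t]\,\tilde p_t,\qquad \int\|f_t\|^2p_t=\int\big(\Psi[s_t]-\Psi[s_t^*]\big)\,p_t .
$$
The field equal to $s$ on $[0,h)$ and to $s^*$ on $[h,T]$ belongs to $\mathcal S_L$. Comparing $s$ with this field gives $\int_h^T(J_t(s)-J_t(s^*))\,dt\le\varepsilon^2$. Consequently,
$$
\int_h^T\!\!\int\|f_t\|^2p_t\,dx\,dt\le S\varepsilon^2+CL^2\int_h^TD_t\,dt .
$$
Since $\varsigma_t^2\asymp\min\{t,1\}$ and $d>2\alpha'$, Lemma 4 yields
$$
\int_h^T\mathbb ED_t\,dt\le CR^{q/\alpha}n^{-1/\alpha'}\big(h^{1-d/(2\alpha')}+T\big)\le CR^{q/\alpha}h^2 .
$$
The last step uses $n^{-1/\alpha'}=h^{1+d/(2\alpha')}$ and $T=1+\log n$. By Lemma 1 and Jensen's inequality,
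$$
\mathbb E\,\mathrm{TV}(\hat p_h,p_h)\le C\big(\varepsilon+LR^{q/(2\alpha)}h\big).
$$
Comparing the Gaussian transition kernels from $x\sim\mu_\theta$ and $y\sim\gamma$ gives
$$
\mathrm{TV}(p_T,\gamma)\le e^{-T}\,\mathbb E\|x-y\|/\varsigma_T\le CRh .
$$
Finally, by the Markov property and data processing,
$$
\mathrm{TV}(\widehat P,\mu_\theta)\le\mathrm{TV}(p_T,\gamma)+\mathrm{TV}(\hat p_h,p_h)+\mathrm{TV}(\bar P,\mu_\theta).
$$
Lemma 3 bounds the last term. ∎

### A.6. MINIMAXITY: PROOF OF THEOREM 5

We use Assouad's lemma [19, Theorem 2.12] in the following form. Suppose that laws indexed by $\omega\in\{0,1\}^{J_0}$ are within TV distance $1/2$ whenever their indices differ in one coordinate. Then every estimator of $\omega$ has worst-case expected Hamming error at least $J_0/4$.

*The targets.* Let $1/b=\lceil(N/V)^{1/(d+2\alpha')}\rceil$. Split $(0,1)^d$ into $J_0=b^{-d}$ cubes with centres $z_j$. Fix smooth probability densities $\chi_0,\chi_1$ with disjoint compact supports in $(-1/2,1/2)^d$. For a small $c_0=c_0(d,\alpha)$, put
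$$
\psi_\omega(x)=c_0b^2\sum_j\chi_{\omega_j}\Big(\frac{x-z_j}b\Big),\qquad m=\int\psi_\omega=c_0b^2,\qquad\nu_\omega=\frac{\gamma+\psi_\omega}{1+m}.
$$
The nonnegative function $\psi_\omega/\gamma$ has $C^2$ norm at most $Cc_0$. So does $u_t(x)=\mathbb E[(\psi_\omega/\gamma)(e^{-t}x+\varsigma_tZ)]$. By reversibility, the forward density from $\nu_\omega$ is proportional to $\gamma(1+u_t)$. Its score $-x+\nabla u_t/(1+u_t)$ lies in $\mathcal S_2$ for small $c_0$. Also, $M_q(\nu_\omega)\le C(d,q)$.

The distance $\mathrm{TV}(\nu_\omega,\nu_{\omega'})$ equals $c_0b^{d+2}/(1+m)$ times the Hamming distance. Project any estimate onto the nearest $\nu_\omega$ and apply Assouad's lemma. This gives a risk of at least $c_0b^2/16$, provided the laws of the data for neighbouring indices are within TV distance $1/2$. Since $b^2\asymp(V/N)^{2/(d+2\alpha')}$, it remains to construct such data.

*Part 2.* Let $\mu^\omega\propto e^{-\theta g}(\gamma+\psi_\omega)$, whose tilt is $\nu_\omega$. The normalizing constant does not depend on $\omega$ and is at least $\gamma((-1,0)^d)$. Since $1\le w\le V$, we have $V_2\le V$. Also $\mu^\omega_{2\theta}\le\nu_\omega/\nu_\omega((0,1)^d)$, so the instance lies in $\mathcal C(V)$ when $R\ge R_0$. For neighbouring indices,
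$$
\chi^2(\mu^\omega\,\|\,\mu^{\omega'})\le Cc_0^2b^{d+4}/V\le Cc_0^2/N .
$$
For small $c_0$, Pinsker's inequality puts the $N$-fold products within TV distance $1/2$.

*Part 1.* We let rare observations of large weight carry the perturbation. Put
$$
e^\theta=\lambda:=Vb^{-2/(\alpha-1)},\qquad \xi_\omega=\frac{\psi_\omega}{\gamma+\psi_\omega}.
$$
For an integer $k$, let
$$
H_k=\{x:\operatorname{frac}(kx^{(1)})<\xi_\omega(x)\},\qquad g_k=\mathbf 1_{H_k},\qquad \mu^{\omega,k}=\frac{e^{-\theta g_k}(\gamma+\psi_\omega)}{A_k},
$$
where $x^{(1)}$ is the first coordinate and $A_k$ normalizes. The tilt is $\nu_\omega$ for every $k$. Because $\xi_\omega$ is continuous with compact support, Riemann sums give $\int_{H_k}(\gamma+\psi_\omega)\to m$. Hence $A_k\to1+m/\lambda$.

Since $w\ge1$, we have $\rho\le w$. For large $k$, and $2c_0\le1-2^{1-\alpha}$,
$$
V_\alpha^{\alpha-1}\le1+2m\lambda^{\alpha-1}=1+2c_0V^{\alpha-1}\le V^{\alpha-1}.
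$$
The tilt by $\alpha\theta$ is proportional to $\nu_\omega+(\lambda^{\alpha-1}-1)\nu_\omega|_{H_k}$. It is a mixture of $\nu_\omega$ and a law on the unit cube, so its $q$th moment is at most $C(d,q)$. The instance therefore lies in $\mathcal C(V)$ for all large $k$.

The weighted sample is equivalent to $(X_i,g_k(X_i))_{i\le N}$. With respect to Lebesgue and counting measure, its density at $(x_i,e_i)_{i\le N}$ is
$$
\prod_{i=1}^NA_k^{-1}\lambda^{-e_i}(\gamma+\psi_\omega)(x_i)\,\mathbf 1\{g_k(x_i)=e_i\}.
$$
Average over $k_0<k\le2k_0$ and let $k_0\to\infty$. For almost every $(x_i)$, the numbers $1,x_1^{(1)},\dots,x_N^{(1)}$ are rationally independent. By Weyl's theorem, the vectors $(\operatorname{frac}(kx_i^{(1)}))_{i\le N}$ are then equidistributed in $[0,1]^N$. The averaged density thus converges almost everywhere to that of $P_\omega^{\otimes N}$, where
$$
P_\omega=\frac{\gamma\otimes\delta_0+\lambda^{-1}\psi_\omega\otimes\delta_1}{1+m/\lambda}.
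$$
By Scheffé's lemma, the convergence holds in TV. The loss is bounded and the target does not depend on $k$. So the worst-case risk of a procedure over $\mathcal C(V)$ is at least its risk for estimating $\nu_\omega$ under $P_\omega^{\otimes N}$, for every $\omega$. For neighbouring indices,
$$
\mathrm{TV}(P_\omega^{\otimes N},P_{\omega'}^{\otimes N})\le\frac{Nc_0b^{d+2}}\lambda=c_0\,\frac NV\,b^{d+2\alpha'}\le c_0\le\frac12 .
$$
Assouad's lemma completes the proof. ∎
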